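# DISCOVERING FEATURES BEFORE THEY CAN BE LEARNED: THE MINIMAX THRESHOLD FOR NOISELESS DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variable can enter a noiseless system and still be too weak to find in a finite sample. We determine how weak it can be. Let the response be a $\beta$-Hölder function of $s\ge3$ among $p$ features, observed at $n$ random points. For every $\beta$ and $s$, we find the minimax exponent of the smallest feature strength that permits exact recovery of the relevant features. It always exceeds the prediction exponent $\beta/s$. Features can therefore be discovered from polynomially fewer samples than are needed to profit from them. For uniform features and fixed $p$, we obtain the threshold up to constants, including a phase transition at $s=5$. From $s=6$ onward, an unknown design can make discovery polynomially harder, however close to uniform it is. The optimal procedures compare locally corrected response differences between neighboring samples.

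## 1 INTRODUCTION

A first step in analyzing a simulation or searching for a physical law is to decide which observables the output depends on. Given samples $\mathscr S_n=\{(X_i,Y_i)\}_{i=1}^n$ with $Y_i=f(X_i)$, one wants the exact set of coordinates that enter $f$.

The usual approach selects the coordinates that give the best predictor. Anonymous (2026) proposes to judge a feature subspace by how it organizes the sample instead. Their criterion, the area under the learning curve (AULC), averages squared, linearly corrected response differences between neighbors. For a fixed noiseless system, they show that its population version eventually prefers the true subspace. Their experiments on physics equations also show informative variables being lost when data are scarce.

This leaves two basic questions. How much data does exact discovery require, by any method? And is discovery in fact easier than prediction?

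We answer both by finding the weakest feature that $n$ noiseless samples can reveal. Our contributions are:

- We determine the minimax discovery exponent for every smoothness and every $s\ge3$, under both known and unknown designs.
- We prove a polynomial separation between discovery and prediction. Exact recovery is possible even when no predictor gains appreciably from the recovered feature.
- We attain the threshold with statistics of neighboring pairs, which gives an optimality theory for the principle behind AULC.

## 2 RELATED WORK

Nonparametric variable selection has mostly been studied with additive noise (Lafferty & Wasserman, 2008; Comminges & Dalalyan, 2012). Nearest-neighbor criteria give model-free measures of relevance (Eirola et al., 2008; Devroye et al., 2018; Azadkia & Chatterjee, 2021). Sensitivity analysis supplies estimators and tests for Sobol' indices from a given sample (Klein et al., 2022; Da Veiga et al., 2023). To our knowledge, none of these works determines the noiseless recovery threshold. The noiseless prediction error is known to be of order $n^{-\beta/s}$ in $L^2$ (Krieg & Sonnleitner, 2024).

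For Boolean functions, Beretta et al. (2026) obtain the optimal sample size for feature selection. Exact collisions between samples give a square-root saving over learning. Our case $\beta\le1$ is a continuous counterpart. For $\beta>1$, near-collisions are obscured by unknown gradients, and different exponents appear.

The closest techniques come from estimating a noise variance under rough random design. Aronow & Lopatto (2026) and Dobriban et al. (2026) correct close-pair differences by local polynomials, and we use this correction. Applied in all $s$ coordinates, it leaves an error of order $n^{-(\beta+1)/s}$ at the closest pair. We go below that level by treating the tested coordinate on a separate scale. We calibrate through its conditional law, as in Candès et al. (2018).

From the lower bound of Aronow & Lopatto we borrow cardinal polynomials built from low-degree factors, moment matching through the design density, and Poisson reweighting. Their construction relies on response noise. Here the concealment must come from the smooth function itself.

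## 3 A MINIMAX FRAMEWORK FOR DISCOVERY

### 3.1 Model and Feature Strength

Fix $s\ge3$, $\beta>0$ and $B\ge1$. The inputs are i.i.d. in $[0,1]^p$, with $p>s$.

**Assumption 1.** *(Regular design). $X$ has a density, and the conditional density of each coordinate given the others lies in $[1/B,B]$.*

For $B=1$ the design is uniform, hence known. For $B>1$ it is unknown and need not be smooth, and irrelevant features may depend on relevant ones. Any $s$ coordinates have a joint density in $[B^{-s},B^s]$.

**Assumption 2.** *(Smooth sparse system). The function $f$ depends on at most $s$ coordinates. With $\ell=\lceil\beta\rceil-1$, its partial derivatives of order at most $\ell$ are bounded by one. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant one in the maximum norm.*

The *strength* $v_j$ of feature $j$ is given by

$$v_j(f)^2=\frac12\iint\big[f(x)-f(x^{j\leftarrow t})\big]^2\,dx\,dt ,$$

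where $x^{j\leftarrow t}$ has its $j$th coordinate replaced by $t$. Under the uniform design this equals $\mathbb E\,\mathrm{Var}(Y\mid X_{-j})$, the unnormalized total Sobol' index.

Let $S(f)=\{j:v_j>0\}$. Let $\mathcal F(\varepsilon)$ contain the functions satisfying Assumption 2 with $v_j\ge\varepsilon$ for all $j\in S(f)$. The *discovery threshold* is

$$\varepsilon^*(n,p)=\inf\Big\{\varepsilon:\ \text{some }\hat S\text{ has }\ \mathbb P(\hat S\ne S(f))\le\tfrac14\ \text{ for all regular designs and all }f\in\mathcal F(\varepsilon)\Big\}.$$

### 3.2 Theoretical Properties

Put $\gamma=\max(\beta,1)$ and

$$\theta_{\rm pair}=\frac{\beta(\gamma+1)}{\gamma(s-1)+1},\qquad 
\theta_{\rm avg}=\frac{2\beta(s+2\beta-3)}{(s-1)(s+4\beta-4)},\qquad 
\theta_{\rm spike}=\frac\beta s+\frac12 .$$

Define $\varepsilon_n=\rho_n+n^{-\theta_{\rm spike}}$, where

$$\rho_n=\begin{cases}
n^{-\theta_{\rm avg}} & B=1,\ \beta>1,\ s\ge6,\\
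n^{-\theta_{\rm pair}}(\log n)^{-\beta/(4\beta+1)} & B=1,\ \beta>1,\ s=5,\\
n^{-\theta_{\rm pair}} & \text{otherwise.}
\end{cases}$$

**Theorem 1.** *(Discovery threshold). There are $c,C>0$, depending only on $(s,\beta,B)$, such that the following hold for $p>s$ and $n\ge C\log p$.*

1. *$\varepsilon^*(n,p)\le C\varepsilon_{n/\log p}$.*
2. *If $B=1$, or $\beta\le1$, or $s\le4$, then $\varepsilon^*(n,p)\ge c\,\varepsilon_n$.*
3. *In the remaining case, $\varepsilon^*(n,p)\ge n^{-o(1)}\varepsilon_n$, uniformly in $p$.*

The exponent is thus determined whenever $\log p=n^{o(1)}$. In every case it is strictly larger than $\beta/s$, so the following statement covers a polynomially wide range of strengths.

**Corollary 1.** *(Discovery without prediction). Fix $p$ and $B=1$, and let $\varepsilon_n\ll\varepsilon\ll n^{-\beta/s}$. For large $n$, exact recovery is possible on $\mathcal F(\varepsilon)$. Yet there are a random $f$, which with probability tending to one lies in $\mathcal F(\varepsilon)$ and has $S(f)=\{1,\dots,s\}$, and a fixed function $f_0$ of the first $s-1$ features, such that every predictor satisfies*

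$$\mathbb E\|\hat f-f\|_2^2\ge(1-o(1))\,\mathbb E\|f_0-f\|_2^2 .$$

### 3.3 Algorithm

For each feature $j$ and each set $A$ of $s-1$ other features, we subtract from $Y$ a local polynomial in $X_A$. Among pairs that are close in $X_A$, we test whether residual differences shrink when the pair is also close in $X_j$. We repeat the test on $\lceil8(s+1)\log p\rceil$ disjoint batches. Feature $j$ is selected if, for some $A$, a majority of the batches reject.

Appendix A specifies the tests and proves the upper bound. Appendix B proves the lower bounds and Corollary 1.

## 4 REGIMES OF DISCOVERY

The three exponents have the following informal explanations. Write $d=s-1$ and take $\beta>1$.

**Individual pairs.** An effect of size $\varepsilon$ is nearly constant on the scale $r=\varepsilon^{1/\beta}$. The gradient in the other $d$ variables can be learned to accuracy $n^{-(\beta-1)/d}$. The effect therefore stands out for pairs within $\delta=\varepsilon n^{(\beta-1)/d}$ in those variables. Attributing it to $X_j$ requires a pair that is also within $r$ in $X_j$. Solving $n^2\delta^dr=1$ gives $\theta_{\rm pair}$.

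**Averaging.** A pair at a larger distance $t$ still carries information of order $(\delta/t)^4$. Such pairs dominate when $d>4$, which gives $\theta_{\rm avg}$, and they contribute a logarithm when $d=4$. An unknown design can imitate their signal.

**Spikes.** A bump of volume $1/n$ and height $n^{-\beta/s}$ may be missed altogether. This gives $\theta_{\rm spike}$.

Table 1: The power $k$ in the required sample size $n=\varepsilon^{-k+o(1)}$.

| $(s,\beta)$ | Prediction to error $\varepsilon$ | Discovery, unknown design | Discovery, uniform design |
|---|---|---|---|
| $(3,1)$ | 3 | 1.50 | 1.50 |
| $(4,2)$ | 2 | 1.17 | 1.17 |
| $(10,2)$ | 5 | 3.17 | 2.86 |
| $(30,2)$ | 15 | 9.83 | 7.95 |

## 5 DISCUSSION

Prediction needs a neighbor for a typical new point. Discovery needs only enough neighboring pairs somewhere in the sample. This accounts for the separation, and it directs attention to the high-complexity end of the learning curve, where almost every sample is isolated.

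Several questions remain. Our bounds differ in their dependence on $\log p$, and by a subpolynomial factor in part 3 of Theorem 1. The procedure uses $(s,\beta,B)$ and examines order $p^s$ candidate sets. We have not treated $s\le2$ or noisy responses, and we make no optimality claim for AULC itself.

## A THEORETICAL ANALYSIS OF THE PROCEDURE

Throughout, $d=s-1\ge2$ and $b=\min(\beta,1)$, so that $b\gamma=\beta$. Implicit constants depend only on $(s,\beta,B)$, and $n$ is large. A dyadic number is a power of two, and a $\sigma$-cube is a cell of the dyadic grid of side $\sigma$. Set

$$h_0=n^{-1/d},\quad \sigma_0=n^{-\frac{\gamma+1}{\gamma d+1}},\quad\sigma_1=n^{-1/s},\quad N(\sigma)=n^2\sigma^s\min(1,n\sigma^d)^{\gamma-1}.$$

Then $\sigma_0^\beta=n^{-\theta_{\rm pair}}$, the ratio $h_0/\sigma_0$ is a positive power of $n$, and $N(\sigma)=(\sigma/\sigma_0)^{\gamma d+1}$ for $\sigma\le h_0$.

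Fix $j$ and a set $A\not\ni j$ of size $d$. Write $z=X_A$ and $x=X_j$. Until Section A.5 we use two independent samples of size $n$, called the pilot and test samples.

### A.1 The two tests

**Local correction.** Take a unisolvent set for polynomials of degree at most $\ell$ in $(0,1)^d$. Surround its points by disjoint balls, so small that the Lagrange polynomials have uniformly bounded coefficients for every choice of one point per ball. Rescale these balls into each $H$-cube of the $z$-space.

A cube is *good* if every ball contains a pilot point. The first such point in each ball is a *node*. On a good cube, let $\hat g(z)$ interpolate the responses at the nodes, and let $R_i=Y_i-\hat g(z_i)$ for test points. Fix a dyadic $h\ge h_0$, with $h\asymp h_0$, such that each cube of side $H\ge h$ is good with probability at least $0.995$.

A test pair is *$\delta$-close* if $z_i,z_k$ share a $\delta$-cube inside a good $H$-cube. Given a dyadic $r$, let $I_{ik}$ indicate that $x_i,x_k$ share a dyadic interval of length $r$.

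**Conflict test.** Let $\eta\in(0,1/4]$ and a dyadic $c_0<1$ be small constants, chosen below. Put

$$\omega(\sigma)=\max_{k\in\{0,1\}}\min(\sigma/\sigma_k,\sigma_k/\sigma)^\eta .$$

Let $\alpha_\sigma$ be proportional to $\omega(\sigma)$ and sum to $1/8$ over dyadic $\sigma<1$. Then $\alpha_\sigma\asymp\omega(\sigma)$.

At level $\sigma$, take $H=\max(h,\sigma)$ and $r=c_0\sigma$. Let $\delta$ be the largest dyadic number not exceeding $c_0\sigma(\sigma/H)^{\gamma-1}$. Thus

$$n^2r\delta^d\asymp N(\sigma),\qquad(\delta/H)^bH^\beta\le c_0^b\sigma^\beta. \tag{1}$$

A *conflict* is a $\delta$-close pair with $|R_i-R_k|>\sigma^\beta/2$. Let $M$ count all conflicts, $M_0$ those with $I_{ik}=1$, and $\deg_i$ those involving $i$. The test rejects if, at some level,

$$M_0<\frac{rM}{B}-\sqrt{V/\alpha_\sigma},\qquad V=BrM+B^2r^2\sum_i\deg_i^2. \tag{2}$$

**Averaging test.** This test is added only when $B=1$, $\beta>1$ and $d\ge4$. Take $H=h$ and a dyadic $r$ with $r^\beta\asymp\rho_n$. The ratio $a=(h_0/r)^{\beta-1}$ is at least a positive power of $n$.

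Let $e=1/2$ if $d=4$, and $e=0$ otherwise. Let $\Delta$ be the set of dyadic numbers in $[ra^{-e},r]$. The definition of $\rho_n$ gives

$$n^2r^s|\Delta|\asymp a^4. \tag{3}$$

With $t_\delta=C_1\delta h^{\beta-1}$ for a large constant $C_1$, define

$$K_{ik}=\sum_{\delta\in\Delta}\delta^{-d}\,\mathbf 1\{i,k\text{ are }\delta\text{-close}\}\min\{(R_i-R_k)^2,t_\delta^2\},\qquad T=\sum_{i<k}K_{ik}(r-I_{ik}).$$

The test rejects if $T>C_2\Theta$, where $\Theta=n^2r|\Delta|r^{2\beta}$.

### A.2 Rejection of overselection

**Proposition 1.** *(Size). Suppose $j\notin S(f)$. For $C_2$ large, each test rejects with probability at most $1/8$.*

*Proof.* Condition on the pilot and on all test coordinates other than $j$. This fixes the responses and the conflicts. The $x_i$ remain independent, with densities in $[1/B,B]$. Hence $r/B\le\mathbb EI_{ik}\le Br$, and $\mathbb EI_{ik}I_{il}\le B^2r^2$ for $k\ne l$. So $M_0$ has mean at least $rM/B$ and variance at most $V$. Chebyshev's inequality and a union bound handle the conflict test.

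For the averaging test, the same conditioning gives $\mathbb E[T\mid\text{pilot}]=0$. We bound the variance for arbitrary $f$. We have $K_{ik}\le\bar K_{ik}$, where

$$\bar K_{ik}=\sum_{\delta\in\Delta}\delta^{-d}t_\delta^2\,\mathbf 1\{z_i,z_k\text{ share a }\delta\text{-cube}\}$$

is independent of the $x$'s. Moreover,

$$\mathbb E\bar K_{12}^2\asymp h^{4(\beta-1)}\sum_{\delta,\delta'\in\Delta}(\delta\delta')^{2-d}\min(\delta,\delta')^d\lesssim|\Delta|r^{4-d}h^{4(\beta-1)},$$

and $\mathbb E[\bar K_{12}|r-I_{12}|\mid X_1]\lesssim r^3h^{2(\beta-1)}$. The variance formula for U-statistics, $nr^s\le1$ and (3) give

$$\mathrm{Var}(T\mid\text{pilot})\lesssim\big(n^2|\Delta|r^{5-d}+n^3r^6\big)h^{4(\beta-1)}\lesssim\Theta^2. \tag{4}$$

Chebyshev's inequality completes the proof. □

### A.3 Local regularity

In Sections A.3 and A.4, assume $S(f)\subset A\cup\{j\}$. Write $v=v_j(f)$ and $R(z,x)=f(z,x)-\hat g(z)$, and set

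$$u_{x_0}(z,x)=D(z,x,x_0)=f(z,x)-f(z,x_0),\qquad G(\sigma)=\mathrm{vol}\{|D|>\sigma^\beta\}.$$

Then $\int D^2=2v^2$. Since $|D|\le1$, we have $G(\sigma)=0$ for $\sigma\ge1$.

Call a $\sigma$-cube of $[0,1]^s$ *quiet for $x_0$* if $|u_{x_0}|\le\sigma^\beta$ on at least half of it. The total volume of the other cubes, averaged over $x_0$, is at most $2G(\sigma)$.

**Lemma 1.** *(Quiet cubes). For $w,w'$ in a quiet $\sigma$-cube,*

$$|u_{x_0}(w)|\lesssim\sigma^\beta,\qquad|u_{x_0}(w)-u_{x_0}(w')|\lesssim\sigma^\beta(|w-w'|/\sigma)^b.$$

*There is also a dyadic constant $c_1<1$ such that $G(\sigma)>0$ implies $G(c_1\sigma)\ge(c_1\sigma)^s/2$.*

*Proof.* The remainder of the degree-$\ell$ Taylor expansion satisfies both bounds. The Taylor polynomial is therefore $O(\sigma^\beta)$ on half of the cube. Polynomials of degree at most $\ell$ that are bounded by one on half of the unit cube have uniformly bounded coefficients. Otherwise, a normalized limit would be a nonzero polynomial vanishing on a set of positive measure. Rescaling proves both bounds.

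If $G(\sigma)>0$, the triangle inequality gives $\sup|u_{x_0}|>\sigma^\beta/2$ for every $x_0$. For small $c_1$, the first bound then shows that some $c_1\sigma$-cube is not quiet for $x_0$. □

Let $U(z,x_0)$ be the maximum of $|u_{x_0}|$ over the nodes of the $H$-cube containing $z$. Set $U=0$ if that cube is not good.

**Lemma 2.** *(Corrected differences). For $z,z'$ in one good $H$-cube and all $x,x',x_0$,*

$$\big|R(z,x)-R(z',x')-u_{x_0}(z,x)+u_{x_0}(z',x')\big|\lesssim\Big(\frac{|z-z'|}H\Big)^b\big(H^\beta+U(z,x_0)\big). \tag{5}$$

*For every $t>0$,*

$$\mathbb E\,\mathrm{vol}\{U>t\}\lesssim\mathrm{vol}\{|D|>t\}. \tag{6}$$

*Proof.* Let $P$ be the Taylor polynomial of $f(\cdot,x_0)$ on the cube. Then

$$R-u_{x_0}=(f(\cdot,x_0)-P)-(\hat g-P).$$

The first term has the required increments by Taylor's theorem. The second is a polynomial with nodal values $O(H^\beta+U)$, so it has them too.

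Given that a cube is good, each node has the design law conditioned on its ball. Its density in $(z,x)$ is $O(H^{-d})$. A union bound over the nodes, followed by integration over $(z,x_0)$, gives (6). □

### A.4 Rejection of underselection

Put $\mathcal T(\sigma)=\int D^2\mathbf 1\{|D|>\sigma^\beta\}$ and $\Gamma(\sigma)=\sigma^{2\beta}/N(\sigma)$.

**Proposition 2.** *(Conflict or small tails). Either the conflict test rejects with probability at least $3/4$, or both of the following hold:*

$$v\lesssim n^{-\theta_{\rm pair}}+n^{-\theta_{\rm spike}}, \tag{7}$$

$$\mathcal T(\sigma_*)\lesssim n^{2\eta}\Gamma(\sigma_*)+n^{-2\theta_{\rm spike}}\qquad\text{for }\sigma_0\le\sigma_*\le h_0. \tag{8}$$

*Proof.* We may assume $v>0$. Let the dyadic $\sigma<1$ maximize $\Phi=GN\omega^2$. A maximizer exists because $\Phi\to0$ at zero. We compare $\Phi(\sigma)$ with a large constant $C_3$.

*Case 1: $\Phi(\sigma)\ge C_3$.* Write $G,N,\omega$ for the values at $\sigma$. Let $\Lambda$ be a large dyadic constant and $\sigma'=\min(\Lambda\sigma,1)$. We choose first $\Lambda$, then $c_0$, then $C_3$.

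Multiplying the argument by $\Lambda$ increases $N\omega^2$ by a factor of at least $\Lambda^{s-2\eta}\ge\Lambda$. Maximality therefore gives

$$G(\sigma')\le G/\Lambda. \tag{9}$$

Maximality and Lemma 1 also give $G\gtrsim G(c_1\sigma)\gtrsim\sigma^s$. Since $N\le n^2\sigma^s$ and $\omega\le1$,

$$\omega NG\ge C_3,\qquad(\omega nG)^2\gtrsim C_3. \tag{10}$$

By (1), we can choose $c_0$ so that the error in (5) is at most $\sigma^\beta/8$ for $\delta$-close pairs with $U\le\sigma'^\beta$. By Lemma 1, we can also ensure that $u_{x_0}$ oscillates by at most $\sigma^\beta/8$ on each $r$-cube inside a quiet $\sigma'$-cube.

Consider a conflict with $I_{ik}=1$. For every $x_0$, either its $\sigma'$-cube is not quiet or $U>\sigma'^\beta$. Average over $x_0$ and apply (6), (9) and Markov's inequality. With probability at least $0.99$,

$$M_0\le Cn^2r\delta^dG/\Lambda, \tag{11}$$

where $C$ does not depend on $\Lambda$ or $c_0$.

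Next apply (5) with $x_0=x'$. A $\delta$-close pair is a conflict whenever $|D(z,x,x')|>\sigma^\beta$ and $U(z,x')\le\sigma'^\beta$. From the set $\{|D|>\sigma^\beta\}$, remove the points whose cube is not good or whose $U$ exceeds $\sigma'^\beta$. The expected volume removed is at most $G/200+CG/\Lambda\le G/100$. Let $q$ be the probability, given the pilot, that a pair is a conflict. With probability at least $0.98$,

$$q\ge B^{-2s}\delta^dG/2. \tag{12}$$

Condition on such a pilot. Given one point, another is $\delta$-close to it with probability $O(\delta^d)$. Both $\mathrm{Var}\,M$ and $\mathbb E\sum_i\deg_i^2$ are thus $O(n^2q+n^3q\delta^d)$. Consequently,

$$\frac{\mathrm{Var}\,M}{(n^2q)^2}+\frac{\mathbb EV}{\alpha_\sigma(rn^2q)^2}\lesssim\frac1{\omega NG}+\frac1{\omega nG}.$$

By (10), for large $C_3$ we have, with probability at least $0.9$,

$$M\ge n^2q/8,\qquad\sqrt{V/\alpha_\sigma}<rn^2q/(16B).$$

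For large $\Lambda$, (11) and (12) give $M_0\le rn^2q/(16B)$. Hence (2) holds with probability greater than $3/4$.

*Case 2: $\Phi<C_3$ at every level.* Suppose $G(\sigma)>0$ and $c_1\sigma\ge\sigma_1$. Lemma 1 gives $\Phi(c_1\sigma)\gtrsim(\sigma/\sigma_1)^{2s-2\eta}$. Thus $G$ vanishes above $C\sigma_1$, and a dyadic decomposition yields

$$\mathcal T(\sigma_*)\lesssim\sum_{\sigma_*/2<\sigma\le C\sigma_1}\Gamma(\sigma)/\omega(\sigma)^2.$$

For $\sigma\le h_0$ we have $\Gamma(\sigma)=\sigma_0^{2\beta}(\sigma_0/\sigma)^{\gamma d+1-2\beta}$, and this exponent is at least one. These terms sum to $O((\sigma_*/\sigma_0)^{2\eta}\Gamma(\sigma_*))$.

For $\sigma\ge h_0$ we have $\Gamma(\sigma)=n^{-2}\sigma^{2\beta-s}$ and $\omega^{-2}\lesssim(\sigma_1/\sigma)^{2\eta}$. If $2\beta>s$, take $2\eta<2\beta-s$; these terms then sum to $O(\Gamma(\sigma_1))=O(n^{-2\theta_{\rm spike}})$. If $2\beta\le s$, they sum to $O(n^{2\eta}\Gamma(h_0))$. Therefore

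$$\mathcal T(\sigma_*)\lesssim(\sigma_*/\sigma_0)^{2\eta}\Gamma(\sigma_*)+n^{2\eta}\Gamma(h_0)+n^{-2\theta_{\rm spike}}.$$

This implies (8), since $\sigma_0\ge1/n$. For small $\eta$ we also have $n^{2\eta}\Gamma(h_0)\le\sigma_0^{2\beta}$. Then (7) follows from $2v^2\le\sigma_0^{2\beta}+\mathcal T(\sigma_0)$. □

**Proposition 3.** *(Power of averaging). Let $B=1$, $\beta>1$ and $d\ge4$. If (8) holds and $v\ge C\varepsilon_n$ with $C$ large, the averaging test rejects with probability at least $3/4$.*

*Proof.* Define $\sigma_*$ by $\sigma_*^\beta=ra^{-e}h_0^{\beta-1}=r^\beta a^{1-e}$. Then $r\le\sigma_*\le h_0$. By (3), $N(r)\asymp a^{4-d}/|\Delta|$, so $N(\sigma_*)\gtrsim a^{4-ed}/|\Delta|\to\infty$. Hence $\sigma_*\ge\sigma_0$ and $\Gamma(\sigma_*)\lesssim r^{2\beta}|\Delta|/a$. For small $\eta$, (8) becomes

$$\mathcal T(\sigma_*)\lesssim\varepsilon_n^2. \tag{13}$$

Condition on the pilot and fix $\delta\in\Delta$. Draw $z$ uniformly, and $z'$ uniformly from its $\delta$-cube. Under $\mathbb E_1$, draw $x,x'$ independently and uniformly. Under $\mathbb E_2$, draw $x'$ from the $r$-interval of $x$ instead. Scale $\delta$ contributes

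$$\binom n2r\,(\mathbb E_1-\mathbb E_2)\big[\mathbf 1_{\rm good}\min\{(R-R')^2,t_\delta^2\}\big]$$

to the mean of $T$, where $R=R(z,x)$ and $R'=R(z',x')$.

Let $u=f-\int f\,dx$, so that $\|u\|_2=v$. Let $\mathsf P$ average over products of a $\delta$-cube and an $r$-interval. The function $R-u$ depends only on $z$, and $\int u\,dx=0$. Expanding the square therefore gives

$$(\mathbb E_1-\mathbb E_2)\big[\mathbf 1_{\rm good}(R-R')^2\big]=2\|\mathbf 1_{\rm good}\mathsf Pu\|_2^2\ge2\|\mathbf 1_{\rm good}u\|_2^2-2\|u-\mathsf Pu\|_2^2 .$$

The first term on the right is at least $v^2$ with probability at least $0.99$.

For the second term, Taylor expansion on $\sigma$-cubes and equivalence of norms on polynomials give $\|\nabla u\|_2\lesssim(v+\sigma^\beta)/\sigma$. Take $\sigma\asymp v^{1/\beta}$. Poincaré's inequality yields $\|u-\mathsf Pu\|_2\lesssim v(\rho_n/v)^{1/\beta}$, which is a small multiple of $v$.

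It remains to bound the loss from truncation under $\mathbb E_1$, since truncation under $\mathbb E_2$ only increases the mean. By (5) with $x_0=x'$,

$$|R-R'|\lesssim|D|+U+\delta h^{\beta-1}.$$

For large $C_1$, the event $|R-R'|>t_\delta$ thus forces $\max(|D|,U)>\delta h^{\beta-1}\ge\sigma_*^\beta$ and $|R-R'|\lesssim\max(|D|,U)$. For all $\delta$ at once, the loss is at most a constant times

$$\mathcal T(\sigma_*)+\int U^2\mathbf 1\{U>\sigma_*^\beta\}.$$

By (6), (13) and Markov's inequality, this is $O(\varepsilon_n^2)$ with probability at least $0.99$.

Hence $\mathbb E[T\mid\text{pilot}]\gtrsim n^2r|\Delta|v^2\asymp\Theta(v/\rho_n)^2$ with probability at least $0.98$. Now apply (4) and Chebyshev's inequality. □

### A.5 Consequence for the selected subspace

Reject when any test in use rejects. By Proposition 1, this has probability at most $1/4$ for every $A$ if $j\notin S(f)$. By Propositions 2 and 3, it has probability at least $3/4$ if $S(f)\subset A\cup\{j\}$ and $v_j\ge C\varepsilon_n$.

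Split the data into $k=\lceil8(s+1)\log p\rceil$ batches, and each batch into a pilot and a test sample. If $f\in\mathcal F(C\varepsilon_{n/\log p})$, Hoeffding's inequality bounds the error of each of these majority votes by $\exp(-k/8)\le p^{-s-1}$. There are at most $p^s$ pairs $(A,j)$, so $\mathbb P(\hat S\ne S(f))\le1/p\le1/4$. This proves part 1 of Theorem 1. □

## B LIMITS OF DISCOVERY

### B.1 Reduction to two hypotheses

Let $z$ be the first $d$ coordinates, and $x^{(1)},x^{(2)}$ the next two. Under hypothesis $a\in\{1,2\}$, the function depends only on $(z,x^{(a)})$. It equals $f_0=c(z_1+\dots+z_d)$ plus a random perturbation that is uniformly $o(1)$. Here $c$ is a small constant. Each $z$-coordinate then has strength of order one. We subtract the known $f_0$ from the responses.

We observe a Poisson process with intensity $4n\,g$, where $g\equiv1$ except in Section B.4, and always $g\ge1/2$. With probability tending to one, it supplies $n$ i.i.d. points with density proportional to $g$.

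Suppose that $x^{(a)}$ has strength at least $\varepsilon$ with probability tending to one, and that the two data laws are within total variation $1/4$. A successful selector on $\mathcal F(\varepsilon)$ would give a test with total error at most $1/2+o(1)$. Every test has total error at least $3/4$. Hence $\varepsilon^*\ge\varepsilon$.

**Spikes.** Use the perturbation $c\sigma^\beta\phi((z,x^{(a)})/\sigma)$, with $\phi$ a smooth bump in $(0,1)^s$ and $\sigma=(100n)^{-1/s}$. The strength is of order $\sigma^{\beta+s/2}$. A point falls in either support with probability at most $0.08$. Thus $\varepsilon^*\gtrsim n^{-\theta_{\rm spike}}$ in all cases.

### B.2 A weak feature behind a smooth mask

Let $\mathfrak B$ be a two-sided Brownian motion, and $k$ a smooth probability density supported in $[0,1/2]$. Define

$$W(x)=\int k(t)\,\mathrm{sign}\big(\mathfrak B(x-t+\tfrac12)-\mathfrak B(x-t)\big)\,dt .$$

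This process is stationary and symmetric, with $|W|\le1$ and $\mathbb EW(0)^2>0$. Each of its derivatives is bounded by a constant. The value $W(x)$ depends only on increments within $[x-\frac12,x+\frac12]$.

Take dyadic $r\le h/4$. In each $h$-cube use centered, rescaled coordinates $y\in[-\frac12,\frac12]^d$. Independently across cubes, take the perturbation

$$ch^\beta\big[\chi(y)P_\zeta(y)+\tau\,\psi(y,x^{(a)})\big],\qquad\tau=(r/h)^\beta. \tag{14}$$

Its ingredients are as follows.

- The cutoff $\chi$ is smooth, is supported inside the cube, and equals one on $[-\frac14,\frac14]^d$.
- The mask is $P_\zeta(y)=\sum_\alpha\zeta_\alpha y^\alpha$, summed over all multi-indices. The $\zeta_\alpha$ are i.i.d. Their density is the fourth power of a smooth nonnegative function supported in $[-1,1]$.
- The weak effect is $\psi(y,x)=\sum_Q\phi_Q(y)W_Q(x/r)$. Here $Q$ runs over the subcubes of side $r/h$ in $[-\frac14,\frac14]^d$. Each $\phi_Q$ is a fixed smooth bump of height one rescaled into $Q$, and the $W_Q$ are independent copies of $W$.

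The mask and its derivatives converge uniformly, with deterministic bounds. By scaling and disjointness of supports, Assumption 2 holds for small $c$.

The squared strength of $x^{(a)}$ is a constant times $r^{2\beta}$ times the average of the variables $\mathrm{Var}_xW_Q(x/r)$. These are bounded and i.i.d., with mean tending to $\mathbb EW(0)^2$ as $r\to0$. The strength is therefore $\asymp r^\beta$ with probability tending to one.

Two points *collide* if their $z$'s share an $r$-cube and they are within $r$ in $x^{(1)}$ or in $x^{(2)}$. The construction has one key property:

> Given the design points of a cube with no collision, the values of $\psi$ are independent and have the same law under both hypotheses.

**The case $\beta\le1$.** Take $h=1$ and $\zeta=0$. The expected number of collisions is $O(n^2r^s)$. Choosing $r$ to be a small multiple of $n^{-2/s}$ gives $\varepsilon^*\gtrsim n^{-2\beta/s}=\rho_n$.

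**Proof of Corollary 1.** Recovery follows from part 1 of Theorem 1. For the second claim, take hypothesis 1 with $h=1$, $\zeta=0$ and $r$ a large multiple of $\varepsilon^{1/\beta}$. A fixed query point collides with one of $n$ samples with probability $O(nr^s)=o(1)$. Otherwise $f-f_0$ at that point has mean zero and is independent of the data. Every predictor then has conditional risk at least $\mathbb E(f-f_0)^2$ there. Integrate over the query point. □

**Absorbing the effect into the mask.** From now on, $\beta>1$. Let a cube contain the points $w_i=(y_i,x_i^{(1)},x_i^{(2)})$ for $i\le m$. Choose polynomials $L_i$ with $L_i(y_k)=\mathbf 1\{i=k\}$. Identify polynomials with their coefficient vectors, and write $\|\cdot\|$ for the submultiplicative $\ell^1$ norm. Put

$$\xi_a=\tau\sum_i\psi(y_i,x_i^{(a)})L_i .$$

Since $\chi=1$ wherever $\psi\ne0$, the responses are exactly

$$ch^\beta\chi(y_i)P_{\zeta+\xi_a}(y_i),\qquad i\le m. \tag{15}$$

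Given the design, $\xi_a$ is symmetric and independent of $\zeta$, and $\|\xi_a\|\le\tau\sum_i\|L_i\|$.

### B.3 Uniform design

Write $\mathsf H$ for the Hellinger distance.

**Lemma 3.** *(Symmetric shifts). Let $\xi$ be symmetric, independent of $\zeta$, and supported on a fixed finite set of coordinates. If $\|\xi\|\le t$, then $\mathsf H^2(\zeta+\xi,\zeta)\lesssim t^4$, uniformly in that set.*

*Proof.* By convexity it suffices to treat $\xi=\pm\xi_0$ with $\xi_0$ fixed. Write the density of the affected coordinates as $F^4$, and let $F_\pm=F(\cdot\mp\xi_0)$. The inequality $\sqrt{A^2+E^2}-A\le E^2/(2A)$ gives

$$0\le\sqrt{\tfrac12(F_+^4+F_-^4)}-\tfrac12(F_+^2+F_-^2)\le\tfrac12(F_+-F_-)^2.$$

The right side has $L^2$ norm at most $2\|\partial_{\xi_0}F\|_4^2$. Also,

$$\|\tfrac12(F_+^2+F_-^2)-F^2\|_2\le\tfrac12\|\partial_{\xi_0}^2(F^2)\|_2 .$$

Both bounds are $O(t^2)$ by the triangle inequality and the product form of $F$. □

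Define

$$J=\begin{cases}\tau^d&d\le3,\\ \tau^4\log(1/\tau)&d=4,\\ \tau^4(r/h)^{d-4}&d\ge5.\end{cases}$$

**Lemma 4.** *(Cost of interpolation). The $L_i$ can be chosen so that, for all $m\ge2$, all $i$ and all $k\ne l$,*

$$\int\mathbf 1\{|y_k-y_l|\le\sqrt d\,r/h\}\min(1,\tau^4\|L_i\|^4)\,dy_1\cdots dy_m\le C^mm!\,J .$$

*Proof.* Take $i=1$ and $v_k=y_k-y_1$, with Euclidean norms. The product

$$L_1(y)=\prod_{k\ne1}\Big(1-\frac{\langle y-y_1,v_k\rangle}{|v_k|^2}\Big) \tag{16}$$

has norm at most $C^m\prod_k|v_k|^{-1}$.

Suppose $d\ge5$. The integral of $|v|^{-4}$ over any ball of radius $t$ is $O(t^{d-4})$. Integrate first over a member of the constrained pair other than $y_1$, and then over the remaining points. This gives the claim.

Suppose $d\le4$. Drop the indicator, and order $|v_2|\le\dots\le|v_m|$ at the cost of a factor $(m-1)!$. Let $\vartheta$ be the angle between $v_2$ and $v_3$. There is an affine function equal to one at $y_1$ and zero at $y_2,y_3$, whose gradient has length

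$$\frac{|v_2-v_3|}{|v_2||v_3|\sin\vartheta}\le\frac2{|v_2|\sin\vartheta}.$$

Use it in place of the first two factors of (16) when $\sin\vartheta>|v_3|$. Then $\|L_1\|\le C^m\Xi/|v_2|$, where

$$\Xi=\max(\sin\vartheta,|v_3|)^{-1}\prod_{k\ge4}|v_k|^{-1},$$

and $\Xi=1$ if $m=2$. The quantity $\Xi$ is at least $C^{-m}$ and does not depend on the length of $v_2$. Integration over that length gives at most $C^mJ\,\Xi^d$.

The ordered integral over $v_4,\dots,v_m$ contributes at most

$$\frac{\big(C\log(\sqrt d/|v_3|)\big)^{m-3}}{(m-3)!}\le C'^m|v_3|^{-1/4}.$$

Finally, $\max(\sin\vartheta,|v_3|)^{-d}\le(\sin\vartheta)^{3/2-d}|v_3|^{-3/2}$. The angular factor is integrable on the sphere, and $|v_3|^{-7/4}$ is locally integrable because $d\ge2$. □

**Proof of Theorem 1, part 2.** The uniform design is regular for every $B$. Choose $h$ so that $\lambda=4nh^d$ is small but bounded below.

Condition on the design. A cube without a collision contributes nothing to the squared Hellinger distance between the hypotheses. By (15) and Lemma 3, any other cube with $m$ points contributes at most

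$$Cm^4\sum_i\min(1,\tau^4\|L_i\|^4).$$

For a given pair, the $x$-condition for a collision has probability at most $4r$, independently of the $y$'s. Sum over pairs and cubes, and use Lemma 4:

$$\mathsf H^2\lesssim h^{-d}r\sum_{m\ge2}\frac{\lambda^m}{m!}m^7C^mm!\,J\lesssim nrJ .$$

Substituting $h\asymp n^{-1/d}$ gives

$$nrJ\asymp\begin{cases}n^{\beta+1}r^{\beta d+1}&d\le3,\\ n^{\beta+1}r^{4\beta+1}\log(h/r)&d=4,\\ n^{2+4(\beta-1)/d}\,r^{d+4\beta-3}&d\ge5.\end{cases}$$

This is small when $r^\beta$ is a small multiple of the value of $\rho_n$ for $B=1$. For $s\le4$, that value does not depend on $B$. Together with the spike bound and the case $\beta\le1$, this proves part 2. □

### B.4 Unknown design

Let $B>1$. Call an intensity $g$ *admissible* if $|g-1|\le c_B$, where $c_B\in(0,1/2]$ satisfies $(1+c_B)/(1-c_B)\le B$. An admissible intensity normalizes to a regular design.

**Lemma 5.** *(Prescribed design moments). Let $1\le m\le M$, and let $f_1,\dots,f_m$ be real functions bounded by one. There is a signed measure $\nu$ on admissible intensities, of total variation $O_{M,B}(1)$, such that*

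$$\int g^{\otimes k}\,\nu(dg)=\mathbf 1\{k=m\}\,\mathrm{Sym}(f_1\otimes\dots\otimes f_m),\qquad0\le k\le M.$$

*Proof.* Let $g_t=t_0+\sum_it_if_i$. The tensor $g_t^{\otimes k}$ is a homogeneous polynomial of degree $k$ in $t$. Its coefficient of $t_1\cdots t_m$ is $m!$ times the desired expression. On polynomials of degree at most $M$, this coefficient is a fixed finite combination of evaluations in any chosen open set. Choose a small neighborhood of $(1,0,\dots,0)$. □

**Proof of Theorem 1, part 3.** Fix a small $\eta>0$. Constants may now depend on $\eta$. Choose

$$\lambda=4nh^d\asymp n^{-\eta},\qquad r\asymp\sigma_0n^{-\eta},\qquad\Omega=n^{-\eta}/\tau,$$

and a fixed integer $M$ with $n^{-\eta M}=o(h^d)$. Restrict the mask to degree less than $M$, and let $\Pi$ be the density of $\zeta$. For $m\le M$ points $w=(w_i)$ in a cube, use the polynomials (16). Let $\Pi_a(\cdot\,;w)$ be the density of $\zeta+\xi_a$.

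*Step 1: expanding the difference.* Take a smooth radial partition of unity $\sum_j\varphi(2^jv)=1$ for $v\ne0$, with $\varphi\ge0$ supported in $\frac12\le|v|\le2$. Only indices $j\ge-j_0$ occur for differences within the cube, where $j_0$ is a constant. Define

$$\kappa(y)=\sum_{(j_{ik})}\prod_{i<k}\varphi\big(2^{j_{ik}}(y_i-y_k)\big).$$

The sum is over symmetric arrays with $j_{ik}\ge-j_0$ and $\max_i\sum_{k\ne i}j_{ik}\le\log_2\Omega$. There are $O((\log n)^{M^2})$ such arrays, and $0\le\kappa\le1$.

Where $\kappa>0$, we have $\|L_i\|\lesssim\Omega$, and hence $\|\xi_a\|\lesssim n^{-\eta}$. Where $\kappa<1$, some $i$ has $\prod_{k\ne i}|y_i-y_k|\lesssim1/\Omega$. Summing over dyadic shells shows that this set has volume $O(\Omega^{-d}(\log n)^M)$.

Expand $\Pi_a=\mathbb E\,\Pi(\cdot-\xi_a)$ in powers of $\xi_a$, and set

$$F_m(\zeta;w)=\sum_{1\le|\alpha|<M}\partial^\alpha\Pi(\zeta)F_{m,\alpha}(w),\qquad F_{m,\alpha}=\frac{(-1)^{|\alpha|}}{\alpha!}\,\kappa\,\big(\mathbb E\xi_1^\alpha-\mathbb E\xi_2^\alpha\big).$$

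Taylor's theorem gives $\|\kappa(\Pi_1-\Pi_2)-F_m\|_{L^1(d\zeta)}\lesssim n^{-\eta M}$. Also, $\Pi_1=\Pi_2$ unless there is a collision, and a collision has probability $O(r)$ given $y$. Thus

$$\iint|\Pi_1-\Pi_2-F_m|\,d\zeta\,dw\lesssim n^{-\eta M}+r\Omega^{-d}(\log n)^M. \tag{17}$$

The left side vanishes for $m\le1$.

*Step 2: realizing $F_m$ through the design.* We claim that $F_{m,\alpha}$ is an integral of products $\prod_if_i(w_i)$, with $|f_i|\le1$, against a signed measure of total variation $o(1)$.

Fix the processes $W_Q$ and one array $(j_{ik})$. Each coefficient of $\xi_a$ is $\tau$ times a sum of $O(1)$ terms. Each term is a bounded function of one $w_i$, multiplied by at most one component of $(y_k-y_i)/|y_k-y_i|^2$ for each $k\ne i$.

The product of $\varphi(2^jv)$ with a degree-$l$ monomial in $v/|v|^2$ equals $2^{jl}$ times a fixed smooth, compactly supported function of $2^jv$. It is therefore a Fourier integral of total mass $O(2^{jl})$. Each exponential in $v=y_i-y_k$ factors into a function of $y_i$ and a function of $y_k$.

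The constraint on the array bounds the resulting mass for $\xi_a^\alpha$ by $O((\tau\Omega)^{|\alpha|})=O(n^{-\eta})$. Sum over arrays, average over the $W_Q$, and expand into real and imaginary parts. This proves the claim.

Each $F_{m,\alpha}$ is symmetric in the $w_i$. Apply Lemma 5 inside its representation, multiply by $\partial^\alpha\Pi(\zeta)\,d\zeta$, and sum over $m$ and $\alpha$. We obtain a signed measure $\nu=\nu^+-\nu^-$ on pairs $(g,\zeta)$, of total variation $o(1)$, such that

$$\int_g\prod_{i\le m}g(w_i)\,\nu(dg,d\zeta)=F_m(\zeta;w)\,d\zeta,\qquad0\le m\le M. \tag{18}$$

*Step 3: the priors.* Let $\mu_a^0$ be the law of (14) in one cube, with $g\equiv1$. Put

$$\mu_1=\mu_1^0+\nu^-,\qquad\mu_2=\mu_2^0+\nu^+ .$$

Under $\nu^\pm$, the cube receives the intensity $g$ and the mask $\zeta$, with the term $\psi$ omitted. Independently in each cube, use the prior proportional to $\exp(\lambda\int g)\,\mu_a$. Its normalizing constant $Z_a$ is at least one.

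Assumptions 1 and 2 hold under both priors. Each cube is drawn from $\mu_a^0$ with probability $1-o(1)$. So $x^{(a)}$ still has strength $\asymp r^\beta$ with probability tending to one.

The weight $\exp(\lambda\int g)$ cancels the exponential in the Poisson likelihood. Hence $Z_a$ times the $m$-point part of the data law in a cube is

$$\frac{\lambda^m}{m!}\int\prod_{i\le m}g(w_i)\,dw\ \delta_{\rm responses}\ d\mu_a .$$

By (15) and (18), for $m\le M$ the difference between $a=1$ and $a=2$ is an image of the signed measure $\frac{\lambda^m}{m!}(\Pi_1-\Pi_2-F_m)\,d\zeta\,dw$. The terms with $m>M$ have total mass $O(\lambda^{M+1})$. Since $Z_a\ge1$, normalization at most doubles the distance.

Summing (17) over the $h^{-d}$ cubes bounds the total variation between the hypotheses by

$$o(1)+Ch^{-d}\lambda^2r\,\Omega^{-d}(\log n)^M=o(1)+O\Big(n^{-\eta[(\beta-1)(d-1)+1]}(\log n)^M\Big)=o(1).$$

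Section B.1 now gives $\varepsilon^*\gtrsim r^\beta\asymp n^{-\theta_{\rm pair}-\beta\eta}$. Since $\eta$ is arbitrary, this and the spike bound prove part 3. □
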